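\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{setspace}
\usepackage[sort]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\onehalfspacing

\title{A short proof of the mean squared error expansion\\ for overlapping batch means estimators in MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the mean squared error expansion of Liu, Vats, and Flegal for generalized overlapping batch means estimators. A telescoping identity replaces their Brownian moment calculations, and a blocking argument replaces the approximation lemmas they import. The proof covers every lag window in their theorem, uses fewer hypotheses, and removes an $o(1)$ error left by the original argument. Under faster mixing it also gives the finer remainder needed to compare batch sizes of order $n^{1/3}$.
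\end{abstract}

\section{Introduction} \label{sec:intro}

Error bars for a Markov chain Monte Carlo (MCMC) average are built from an estimate of its limiting covariance matrix. Let $\{X_t\}$ be a Harris ergodic Markov chain on $\mathsf{X}$ with kernel $P$ and invariant distribution $F$. Given $g:\mathsf{X}\to\mathbb{R}^p$, put $Y_t=g(X_t)$, $\theta=\E_F g$, and $\bar Y=n^{-1}\sum_{t=1}^nY_t$. Write $R(k)=\E_F(Y_t-\theta)(Y_{t+k}-\theta)^T$. We work in the usual setting, where the series $\Sigma=\sum_{k\in\mathbb{Z}}R(k)$ converges and
\[
\sqrt n(\bar Y-\theta)\xrightarrow{d}N_p(0,\Sigma).
\]
Overlapping batch means (OBM) estimators of $\Sigma$ depend on a batch size $b$, which is commonly tuned through the mean squared error (MSE). The main theorem of \citet[Theorem~1]{lvf} expands this MSE for multivariate OBM estimators with a general lag window.

Their proof has two large parts. The first finds the variance of a Brownian version of the estimator by computing fourth moments for each way that two batches can overlap. The second transfers this variance to the chain, using approximation lemmas from four earlier papers. The transfer costs $o(1)$, as the last display of their Appendix~C records, while the variance being computed has order $b/n$. That step therefore needs a further argument.

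We replace both parts. First, the estimator is a bilinear form whose coefficients telescope to three values of the lag window, so its Gaussian variance is a sum of squared coefficients. Second, we cut the form into blocks of length $b$ and compare covariances one pair of blocks at a time. Stationarity moves each neighboring pair to the start of the run, where the Brownian approximation is most accurate. A truncation inequality handles all other pairs.

Several ingredients are borrowed. Comparison with Brownian motion through a strong invariance principle is the method of \citet{dame:1991,dame:1995}, developed for MCMC by \citet{fleg:jone:2010} and \citet{vats:2018}. \citet{meke:schm:1984} and \citet{dame:1991} identify OBM estimators with spectral estimators up to end effects, and \citet{song:schm:1993} study variance estimators through their coefficient matrices. Blocking is standard for mixing sequences, and our covariance inequality adapts the truncation argument of \citet{ibra:1962} and \citet{yosh:1976}. What we add is the block-by-block use of the invariance principle, and the observation that its cost fits within the remainder of the theorem.

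Related results are available under other assumptions. The classical variance formula for spectral estimators rests on summable fourth cumulants \citep{parz:1957,andr:1991}. With $4+2\delta$ moments, the mixing criterion for this in \citet[Lemma~1]{andr:1991} calls for polynomial ergodicity of order above $3(1+2/\delta)$, whereas \citet{lvf} allow any order above $1+2/\delta$. \citet{moul:2025} use a martingale decomposition to bound moments of the OBM error for bounded functions of uniformly ergodic chains. Neither result yields the theorem considered here.

Section~\ref{sec:obm} states the theorem and specializes it to two lag windows, and Section~\ref{sec:discussion} discusses the scope of the argument. Appendices~\ref{ap:main} to~\ref{ap:var} contain the whole proof. Appendix~\ref{ap:extra} gives two extensions that the theorem does not need.

\section{Generalized OBM estimator} \label{sec:obm}

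A lag window is an even function $w=w_n:\mathbb{Z}\to[-1,1]$ with $w(0)=1$ and $w(k)=0$ for $|k|\ge b$. Set
\[
d_k=\Delta_2w(k)=w(k-1)-2w(k)+w(k+1),\qquad V=\sum_{k=1}^b|d_k|,
\]
and note that $d_k=0$ for $k>b$. With $\bar Y_l(k)=k^{-1}\sum_{t=1}^kY_{l+t}$, the generalized OBM estimator \citep{dame:1991,vats:2018} is
\begin{equation}\label{eq:gobm}
\hat\Sigma_w=\frac1n\sum_{k=1}^b\sum_{l=0}^{n-k}k^2d_k\,\bigl(\bar Y_l(k)-\bar Y\bigr)\bigl(\bar Y_l(k)-\bar Y\bigr)^T .
\end{equation}
The following two assumptions are in force for the rest of the paper.

\begin{assumption}\label{ass:batch}
The integers $b=b_n$ satisfy $b\to\infty$ and $b/n\to0$.
\end{assumption}

\begin{assumption}\label{ass:chain}
The chain is polynomially ergodic of order $\xi>1$, meaning that $\|P^m(x,\cdot)-F\|_{TV}\le M(x)m^{-\xi}$ with $\E_FM<\infty$. There are a $p$-dimensional standard Brownian motion $B$, a matrix $L$, a constant $\lambda>0$, and a random variable $D$ with $\E_FD^4<\infty$ such that, almost surely,
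\begin{equation}\label{eq:sip}
\Bigl\|\sum_{t=1}^m(Y_t-\theta)-LB(m)\Bigr\|\le D\,m^{1/2-\lambda}\qquad\text{for all }m\ge1 .
\end{equation}
\end{assumption}

The central limit theorem forces $LL^T=\Sigma$. If \eqref{eq:sip} is given only beyond a fixed index and $\E_F\|g\|^4<\infty$, then enlarging $D$ extends it to all $m$.

We keep two conventions of \citet{lvf}. Expectations refer to the chain started from $F$. The series
\[
\Gamma=-\sum_{h=1}^\infty h\bigl[R(h)+R(h)^T\bigr],
\]
which appears in the conclusion, is understood to converge. (Proposition~\ref{prop:noGamma} covers the case where it does not.)

\begin{theorem}\label{thm:mse}
Suppose that
\begin{enumerate}
\item[(a)] $\sum_{k=1}^bd_k^2=O(1/b^2)$, and
\item[(b)] $b\,n^{1-2\lambda}V^2\to0$.
\end{enumerate}
Then, with $C=b\sum_{k=1}^bd_k$ and $S=b^{-1}\sum_{k\in\mathbb{Z}}w(k)^2>0$,
\begin{equation}\label{eq:mse}
\mathrm{MSE}\bigl(\hat\Sigma_{w,ij}\bigr)=\frac{C^2\Gamma_{ij}^2}{b^2}+\bigl[\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2\bigr]S\,\frac bn+o\Bigl(\frac bn\Bigr)+o\Bigl(\frac1b\Bigr).
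\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{lvf}. They assume \eqref{eq:sip} with $\E_FD^4<\infty$ and an order $\xi\ge(1+\epsilon)(1+2/\delta)>1$, so Assumption~\ref{ass:chain} holds. Condition (a) is their second condition, and (b) is their third without its factor $\log n$. We do not need their first and fourth conditions, their invariance principle for $g^2$, or moments beyond the fourth. Their explicit formula for $S$ differs from ours by $o(1)$, as checked at the end of Appendix~\ref{ap:main}, so either may be used in \eqref{eq:mse}.

When $C$ is bounded, the remainder $o(1/b)$ can exceed the first term of \eqref{eq:mse}, so tuning $b$ calls for a finer statement. Our argument gives one when the chain mixes faster, and condition (b) is then unnecessary.

\begin{corollary}\label{cor:sharp}
Suppose $\E_F\|g\|^{4+2\delta}<\infty$ and $\xi>2(1+2/\delta)$ for some $\delta>0$. If $V=O(1/b)$ and $bd_k\to0$ for each fixed $k\ge1$, then $\Gamma$ converges and \eqref{eq:mse} holds with $o(1/b^2)$ in place of $o(1/b)$.
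\end{corollary}

\subsection{Bartlett}

For $w(k)=(1-|k|/b)_+$, the only nonzero $d_k$ with $k\ge1$ is $d_b=1/b$. Thus $V=1/b$, $C=1$, and $S\to2/3$. If $b\sim cn^{1/3}$, then under the conditions of Corollary~\ref{cor:sharp}
\[
n^{2/3}\,\mathrm{MSE}\bigl(\hat\Sigma_{w,ij}\bigr)\to\frac{\Gamma_{ij}^2}{c^2}+\frac{2c}{3}\bigl[\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2\bigr].
\]
When both terms are nonzero, the best constant satisfies $c^3=3\Gamma_{ij}^2/(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)$. This is the rule of \citet{lvf}.

\subsection{Flat-top}

For even $b$ and $w(k)=\min\{1,2(1-|k|/b)_+\}$, the nonzero terms are $d_{b/2}=-2/b$ and $d_b=2/b$. Thus $V=4/b$, $C=0$, and $S\to4/3$, again in agreement with \citet{lvf}.

\section{Discussion} \label{sec:discussion}

The proof explains the form of the remainder in \eqref{eq:mse}. On a block of length $b$, the square of the error in \eqref{eq:sip} is only known to have two moments, so mixing gives no rate for its covariances. We bound its contribution to the variance, without any cancellation, by $O(V^2b^{2-4\lambda})$. For $\lambda\le1/2$, condition (b) says exactly that this quantity is negligible against the geometric mean $(b/n)^{1-2\lambda}(1/b)^{2\lambda}$.

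Our intermediate bias and variance statements differ from those of \citet{lvf}, although they lead to the same MSE. The variance retains the term just described. The bias has an error $O(b/n)$, which cannot be reduced to $o(b/n)$: for independent draws and the Bartlett window, $\E\hat\Sigma_w=(n-b+1)(n-b)n^{-2}\Sigma$. As in the original theorem, $\E_FD^4<\infty$ is a hypothesis that must be checked for the sampler at hand.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:mse}} \label{ap:main}

Fix $i$ and $j$, and let $x_t$ and $y_t$ be the $i$th and $j$th coordinates of $Y_t-\theta$. Intervals are intervals of integers, and we write $x(I)=\sum_{t\in I}x_t$, so that $x(l,l+k]=x_{l+1}+\dots+x_{l+k}$. We treat bias and variance separately, under the condition
\begin{equation}\label{eq:window}
bV^2=O(1)\qquad\text{and}\qquad\kappa:=Vb^{1-\lambda}\to0 .
\end{equation}
Both are computed from the uncentered form
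\begin{equation}\label{eq:U}
U=\sum_{k=1}^b\sum_{l=0}^{n-k}d_k\,x(l,l+k]\,y(l,l+k]=x^TWy,
\end{equation}
where $W$ is a symmetric $n\times n$ matrix. Appendix~\ref{ap:prelim} identifies $W$ and shows that $\hat\Sigma_{w,ij}$ is close to $U/n$.

\begin{theorem}\label{thm:bias}
If \eqref{eq:window} holds, then for a sequence $e_k\to0$ that does not depend on $n$,
\[
\mathrm{Bias}\bigl(\hat\Sigma_{w,ij}\bigr)=\frac{C\Gamma_{ij}}{b}+\sum_{k=1}^bd_ke_k+O\Bigl(\frac bn\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\rho_h=R_{ij}(h)+R_{ji}(h)$. Grouping terms by lag gives
\[
v_k:=\E\bigl[x(0,k]\,y(0,k]\bigr]-k\Sigma_{ij}=-\sum_{h\ge1}\min(h,k)\rho_h=\Gamma_{ij}+e_k,
\]
where $e_k=\sum_{h>k}(1-k/h)\,h\rho_h$. The weights $1-k/h$ are monotone and lie in $[0,1]$, and $\sum h\rho_h$ converges, so $e_k\to0$ by Abel's inequality. Since $\tr W=\sum_k(n-k+1)kd_k$,
\begin{equation}\label{eq:mean}
\frac{\E U}{n}=\frac{\tr W}{n}\,\Sigma_{ij}+\sum_{k=1}^b\Bigl(1-\frac{k-1}{n}\Bigr)d_kv_k .
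\end{equation}
Dropping $(k-1)/n$ costs $O(Vb/n)=O(b/n)$. Lemma~\ref{lem:matrix} gives $\tr W=n+O(b)$, and Lemma~\ref{lem:center} gives $\E\hat\Sigma_{w,ij}=\E U/n+O(b/n)$.
\end{proof}

The variance result is proved in Appendix~\ref{ap:var}.

\begin{theorem}\label{thm:var}
If \eqref{eq:window} holds, then
\[
\Var\bigl(\hat\Sigma_{w,ij}\bigr)=\bigl[\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2\bigr]S\,\frac bn+o\Bigl(\frac bn\Bigr)+O\bigl(V^2b^{2-4\lambda}\bigr).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
By Cauchy--Schwarz and (a), $bV^2\le b^2\sum_kd_k^2=O(1)$. By (b), $\varepsilon_n:=bn^{1-2\lambda}V^2\to0$. If $\lambda\le1/2$, then $\kappa^2\le\varepsilon_n$ and
\begin{equation}\label{eq:amgm}
V^2b^{2-4\lambda}=\varepsilon_n\Bigl(\frac bn\Bigr)^{1-2\lambda}\Bigl(\frac1b\Bigr)^{2\lambda}\le\varepsilon_n\Bigl(\frac bn+\frac1b\Bigr).
\end{equation}
If $\lambda>1/2$, then $bV^2=O(1)$ already gives $\kappa\to0$ and $V^2b^{2-4\lambda}=o(1/b)$. In both cases \eqref{eq:window} holds, and the error in Theorem~\ref{thm:var} is $o(b/n)+o(1/b)$.

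In Theorem~\ref{thm:bias} we have $|C|/b\le V=O(b^{-1/2})$. By (a), $|\sum_kd_ke_k|\le O(1/b)(\sum_{k\le b}e_k^2)^{1/2}=o(b^{-1/2})$. The squared bias is therefore $C^2\Gamma_{ij}^2/b^2+o(1/b)+o(b/n)$. Adding the variance gives \eqref{eq:mse}.
\end{proof}

For comparison, the value of $S$ in \citet[Theorem~3]{lvf} is
\[
\frac1b\Bigl[\frac23\sum_kd_k^2k^3+2\sum_{k<m}d_kd_m\Bigl(k^2m-\frac{k^3}{3}\Bigr)\Bigr]=\frac1b\int_{-b}^b\Bigl(\sum_{k=1}^bd_k(k-|z|)_+\Bigr)^2dz .
\]
The sum inside the integral is the linear interpolant of $w$, which is $V$-Lipschitz and bounded by 1. Hence this value is within $4V=o(1)$ of ours.

\section{Preliminaries} \label{ap:prelim}

Write $\|\cdot\|_q$ for the $L^q$ norm. Let $\tilde x_t$ and $\tilde y_t$ be the $i$th and $j$th coordinates of the independent $N_p(0,\Sigma)$ vectors $L(B(t)-B(t-1))$. A tilde on any other quantity means that $(\tilde x,\tilde y)$ replaces $(x,y)$. For $\lambda\le1/2$, applying \eqref{eq:sip} at both ends of an interval $I\subseteq(0,m]$ gives
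\begin{equation}\label{eq:couple}
|x(I)-\tilde x(I)|,\ |y(I)-\tilde y(I)|\le D_m:=2Dm^{1/2-\lambda}.
\end{equation}
For $\lambda>1/2$, \eqref{eq:sip} implies $Y_t-\theta-L(B(t)-B(t-1))\to0$, so the stationary sequence $Y_t-\theta$ is itself i.i.d.\ $N_p(0,\Sigma)$. We then take $(\tilde x,\tilde y)=(x,y)$, and \eqref{eq:couple} holds trivially.

The fourth moment formula for normal variables \citep{isse:1918} states that
\[
\Cov(\tilde x_s\tilde y_t,\tilde x_{s'}\tilde y_{t'})=\Sigma_{ii}\Sigma_{jj}\,1_{\{s=s',\,t=t'\}}+\Sigma_{ij}^2\,1_{\{s=t',\,t=s'\}} .
\]
Hence, for every symmetric matrix $A$,
\begin{equation}\label{eq:gauss}
\E\,\tilde x^TA\tilde y=\Sigma_{ij}\tr A,\qquad\Var(\tilde x^TA\tilde y)=\bigl[\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2\bigr]\sum_{s,t}A_{st}^2 .
\end{equation}

\begin{lemma}\label{lem:matrix}
If $l$ is restricted to any interval $J$ in \eqref{eq:U}, the resulting symmetric matrix has entries in $[-4,4]$. For the unrestricted sum,
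\begin{equation}\label{eq:W}
W_{st}=w(t-s)-w(t)-w(n+1-s),\qquad1\le s\le t\le n .
\end{equation}
The row sums of $W$ are $O(b)$, $\tr W=n+O(b)$, and $\sum_{s,t}W_{st}^2=nbS+O(b^2)$.
\end{lemma}

\begin{proof}
Let $\Delta_1w(k)=w(k-1)-w(k)$, so that $d_k=\Delta_1w(k)-\Delta_1w(k+1)$. For $s\le t$, the coefficient of $x_sy_t$, and also of $x_ty_s$, is
\[
\sum_{l\in J,\;0\le l<s}\ \sum_{k=t-l}^{n-l}d_k=\sum_{l\in J,\;0\le l<s}\bigl[\Delta_1w(t-l)-\Delta_1w(n+1-l)\bigr].
\]
The sum over $l$ telescopes to four signed values of $w$. When $l$ runs from $0$ to $s-1$ it equals \eqref{eq:W}, because $w(n+1)=0$. Thus $W$ agrees with the band matrix $(w(t-s))_{s,t}$ outside two $b\times b$ corners, and the last three claims follow.
\end{proof}

\begin{lemma}\label{lem:center}
If \eqref{eq:window} holds, then $\|\hat\Sigma_{w,ij}-U/n\|_2=O(b/n)$.
\end{lemma}

\begin{proof}
Let $\bar x$ and $\bar y$ be the sample means and $\one$ the vector of ones. By \eqref{eq:gobm},
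\[
n\hat\Sigma_{w,ij}=(x-\bar x\one)^TW(y-\bar y\one)=U-\bar x\,\one^TWy-\bar y\,\one^TWx+\bar x\bar y\,\one^TW\one .
\]
By \eqref{eq:couple}, $\|\bar x\|_4$ and $\|\bar y\|_4$ are $O(n^{-1/2})$. By the bound on row sums, $\one^TW\one=O(nb)$, and $\one^TW\tilde y$ is centered normal with variance $O(nb^2)$. Rearranging \eqref{eq:U} gives
\[
\one^TWy=\sum_{k=1}^bkd_k\sum_{m=0}^{k-1}y(m,m+n-k+1],
\]
so $\|\one^TW(y-\tilde y)\|_4\le Vb^2\|D_n\|_4=O(\kappa b\sqrt n)$. Therefore $\|\one^TWy\|_4=O(b\sqrt n)$, and likewise for $x$. By H\"older's inequality, each of the three corrections to $U$ is $O(b)$ in $L^2$.
\end{proof}

\begin{lemma}\label{lem:cov}
Let $Z$ be a function of $(X_s)_{s\le t}$ and $Z'$ a function of $(X_s)_{s\ge t+m}$, where $m\ge1$. Let $q>1$, $\gamma>0$, and $\zeta=\xi(1-1/q)$. Suppose each of $|Z|$ and $|Z'|$ is stochastically dominated by a sum $G+H$ of nonnegative variables with $\|G\|_{2q}\le\gamma$ and $\|H\|_2\le\eta$. Then
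\[
|\Cov(Z,Z')|\le4(1+\E_FM)\,\gamma^2m^{-\zeta}+4\eta^2 .
\]
\end{lemma}

\begin{proof}
By the Markov property, the law of $(Z,Z')$ is within $m^{-\xi}\E_FM$ of the product of its marginals in total variation. If $zz'$ is clipped to $[-\tau,\tau]$, its integrals under these two laws differ by at most $2\tau m^{-\xi}\E_FM$. Clipping changes $zz'$ by
\[
(|zz'|-\tau)_+\le\tfrac12(z^2-\tau)_++\tfrac12(z'^2-\tau)_+ .
\]
Since $((G+H)^2-\tau)_+\le(2G^2-\tau)_++2H^2\le(2G^2)^q\tau^{1-q}+2H^2$, this change has integral at most $(2\gamma^2)^q\tau^{1-q}+2\eta^2$ under either law. Hence
\[
|\Cov(Z,Z')|\le2\tau m^{-\xi}\E_FM+2(2\gamma^2)^q\tau^{1-q}+4\eta^2 .
\]
Take $\tau=2\gamma^2m^{\xi/q}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:var}} \label{ap:var}

By \eqref{eq:gauss} and Lemma~\ref{lem:matrix},
\begin{equation}\label{eq:gaussvar}
\Var(\tilde U)=\bigl[\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2\bigr]nbS+O(b^2).
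\end{equation}
To compare this with $\Var(U)$, write $U=\sum_{r=0}^{N-1}U_r$, where $N=\lceil n/b\rceil$ and $U_r$ collects the terms of \eqref{eq:U} with $rb\le l<(r+1)b$. Each $U_r$ is a linear combination of products $x(I)y(I)$ with $I\subseteq(rb,(r+2)b]$, and the absolute values of the coefficients sum to at most $bV$. Its matrix has entries in $[-4,4]$ and is supported on a $2b\times2b$ square, so $\|\tilde U_r\|_2=O(b)$ by \eqref{eq:gauss}. All bounds below are uniform in $r$ and $h$.

\medskip\noindent\emph{Neighboring blocks.}
Let $0\le h\le2$. By stationarity, lowering every time index by $rb$, with the coefficients held fixed, changes neither the law of $(U_r,U_{r+h})$ nor that of $(\tilde U_r,\tilde U_{r+h})$. To compare the two covariances, we may therefore assume that all the intervals $I$ lie in $(0,4b]$. Then \eqref{eq:couple} gives
\[
\|x(I)y(I)-\tilde x(I)\tilde y(I)\|_2\le\|D_{4b}\|_4\bigl(\|\tilde x(I)\|_4+\|\tilde y(I)\|_4+\|D_{4b}\|_4\bigr)=O(b^{1-\lambda}).
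\]
Each of the two shifted blocks is thus within $O(bV\cdot b^{1-\lambda})=O(\kappa b)$ of its Gaussian version in $L^2$. It follows that
\[
\Cov(U_r,U_{r+h})=\Cov(\tilde U_r,\tilde U_{r+h})+O(\kappa b^2).
\]
There are $O(n/b)$ such pairs, so they contribute $o(nb)$ to $\Var(U)-\Var(\tilde U)$.

\medskip\noindent\emph{Distant blocks.}
Let $h\ge3$. Then $\tilde U_r$ and $\tilde U_{r+h}$ are independent, while the times entering $U_r$ and $U_{r+h}$ are at least $(h-2)b$ apart. As $\xi>1$, we can fix $q$ with $\zeta=\xi(1-1/q)>1$. For $I\subseteq(0,2b]$, \eqref{eq:couple} gives
\[
|x(I)y(I)|\le\tfrac12x(I)^2+\tfrac12y(I)^2\le\tilde x(I)^2+\tilde y(I)^2+2D_{2b}^2 .
\]
Shift a single block to $(0,2b]$ and sum this bound over its terms. This shows that $|U_r|$ is stochastically dominated by $G+H$, where $G$ is a weighted sum of squared normal variables and $H=2bVD_{2b}^2$. By Minkowski's inequality and $\E_FD^4<\infty$,
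\[
\|G\|_{2q}=O(b^2V),\qquad\|H\|_2=O(b^{2-2\lambda}V).
\]
Lemma~\ref{lem:cov} now gives
\[
\Cov(U_r,U_{r+h})=O\bigl(b^{4-\zeta}V^2(h-2)^{-\zeta}+b^{4-4\lambda}V^2\bigr).
\]
Summed over $r$ and $h$, the first term is $O(Nb^{4-\zeta}V^2)=O(nb\cdot bV^2\cdot b^{1-\zeta})=o(nb)$. The second is $O(N^2b^{4-4\lambda}V^2)=O(n^2V^2b^{2-4\lambda})$.

\medskip
Together with \eqref{eq:gaussvar}, these estimates prove the stated expansion for $\Var(U/n)$. That variance tends to zero, since $S\le2$ and $V^2b^{2-4\lambda}\le\kappa^2$. By Lemma~\ref{lem:center}, the standard deviations of $\hat\Sigma_{w,ij}$ and $U/n$ differ by $O(b/n)$. Their variances therefore differ by $o(b/n)$. \qed

\section{Two extensions} \label{ap:extra}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Condition \eqref{eq:window} holds because $V=O(1/b)$. We use Lemma~\ref{lem:cov} with $H=0$ and $2q=2+\delta$, so that $\zeta=\xi\delta/(2+\delta)>2$. For single observations it gives $R(h)=O(h^{-\zeta})$, so $\Gamma$ converges. For blocks, Lemma~\ref{lem:matrix} and the moment assumption give $\|U_r\|_{2+\delta}=O(b^2)$. The distant pairs in Appendix~\ref{ap:var} then contribute only $O(Nb^{4-\zeta})=o(nb)$, which removes the last term of Theorem~\ref{thm:var}.

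In Theorem~\ref{thm:bias}, $C=O(1)$. For each fixed $K$,
\[
b\,\Bigl|\sum_{k=1}^bd_ke_k\Bigr|\le o(1)+bV\sup_{k>K}|e_k|,
\]
so $\sum_kd_ke_k=o(1/b)$. The squared bias is thus $C^2\Gamma_{ij}^2/b^2+o(1/b^2)+o(b/n)$.
\end{proof}

\begin{proposition}\label{prop:noGamma}
Under conditions (a) and (b), if the series $\Gamma_{ij}$ diverges, then \eqref{eq:mse} holds with its first term omitted.
\end{proposition}

\begin{proof}
The $Y_t$ are not independent, so $\lambda\le1/2$. Theorem~\ref{thm:var}, Lemma~\ref{lem:center}, and \eqref{eq:mean} do not use $\Gamma$. By \eqref{eq:amgm}, it suffices to show that $v_k=O(k^{1-2\lambda})$, since the bias is then $O(Vb^{1-2\lambda})+O(b/n)$.

Let $c_k=\E[x(0,k]\,y(k,2k]]$ and $m=\lfloor k/2\rfloor$. By stationarity,
\[
c_k-c_m=\E\bigl[x(0,k-m]\,y(k,2k]\bigr]+\E\bigl[x(k-m,k]\,y(k+m,2k]\bigr].
\]
In each product the two intervals have at most $k$ points and are at least $k/2$ apart. Shift each interval to the origin, and use \eqref{eq:couple} with $D_k\le\sqrt k+D_k^2/\sqrt k$. Lemma~\ref{lem:cov} then applies with $H=D_k^2/\sqrt k$, $\gamma^2=O(k)$, $\eta^2=O(k^{1-4\lambda})$, and $\zeta>1$. It gives $c_k-c_m=O(k^{1-\zeta}+k^{1-4\lambda})$. Both exponents are below $1-2\lambda$, which is nonnegative, so repeated halving gives $c_k=O(k^{1-2\lambda})$.

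The same bound holds with $x$ and $y$ exchanged, and hence $v_{2k}-2v_k=O(k^{1-2\lambda})$. Convergence of the series $\Sigma$ implies $v_k=o(k)$. Therefore
\[
v_k=-\sum_{a\ge0}2^{-a-1}\bigl(v_{2^{a+1}k}-2v_{2^ak}\bigr)=O(k^{1-2\lambda}).\qedhere
\]
\end{proof}

\setstretch{1}
\end{document}
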